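\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{#1.} }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.} }
\newcommand{\done}{\hfill$\square$\medskip}
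\begin{document}

\begin{center}
{\LARGE\textsc{the resolution of bootstrap diagnostic tests}}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Bootstrap diagnostics judge the normality of an estimator from the normality of its bootstrap distribution. This paper determines how much can be learned in this way about an arbitrary estimator computed from i.i.d.\ data. If the bootstrap distribution is on average within $\epsilon$ of the Gaussian law, then the standardized sampling distribution is within $C(\log 1/\epsilon)^{-1/2}$ of it, and this order is sharp. The only condition on the estimator is that its spread is not negligible on the bootstrap scale. We deduce worst-case answers to three questions of Cavaliere, Fanelli and Georgiev (2025). (a) Non-trivial power against all departures from normality of size $\delta$ takes $\exp(\Theta(\delta^{-2}))$ bootstrap repetitions. (b) The Kolmogorov--Smirnov norm attains this order, and no other norm improves it. (c) For $J$ estimators, the Gaussian tail approximation behind simultaneous confidence bands is guaranteed when $(\log J)^3\ll\log 1/\epsilon$. Above this threshold the bands can have asymptotic coverage zero.

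\medskip\noindent\textsc{Keywords}: Bootstrap diagnostics; Converse limit theorems; Berry--Esseen bounds; High-dimensional inference.

\section{introduction}

\textsc{Two distances from normality} are attached to an estimator $\hat\theta_n$. The first, $d_n$, is the Kolmogorov distance between its standardized sampling distribution and the Gaussian cumulative distribution function [cdf] $\Phi$. It matters for inference, but it is unknown. The second, $\hat d_n$, is the corresponding distance for the bootstrap distribution, and it can be simulated.

Cavaliere, Fanelli and Georgiev (2025) [CFG] turn $\hat d_n$ into a specification test by applying a normality test to $m$ bootstrap draws. They show that the test has standard critical values, causes no pre-testing bias under the null, and rejects when the bootstrap limit is not Gaussian. They verify in five models that the bootstrap limit is not Gaussian when the estimator's limit is not. They leave open how the norm and the number $m$ should be chosen, and whether the approach works in high dimension.

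All three questions depend on a prior one: \emph{how large can $d_n$ be when $\hat d_n$ is small?} Edgeworth expansions relate the two distances in regular models. They cannot give the answer here, because the diagnostic is used when regularity is in doubt.

We answer the question for Efron's bootstrap and arbitrary estimators of i.i.d.\ data. Subject to a non-degeneracy condition, and unless $\epsilon$ is exponentially small in a power of $n$,
\begin{equation}\label{eq:main}
\sup\{d_n:\ \E\hat d_n\le\epsilon\}\ \asymp\ \frac{1}{\sqrt{\log(1/\epsilon)}} .
\end{equation}
The supremum is over all distributions and all measurable estimators. The upper bound shows that a Gaussian bootstrap cannot conceal a non-Gaussian limit, whatever its cause. The lower bound shows how much it can conceal in finite samples. For any $\alpha>0$, the bootstrap can be Gaussian up to $n^{-\alpha}$ in total variation while the normal approximation errs by order $(\log n)^{-1/2}$.

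It follows that $m$ repetitions resolve non-normality down to order $(\log m)^{-1/2}$. The test of CFG achieves this resolution, and no function of the draws does better. We also find the exact zone in which Gaussian tail probabilities are guaranteed, $x=o((\log 1/\epsilon)^{1/6})$, and the resulting dimension threshold, $\log J\asymp(\log 1/\epsilon)^{1/3}$. With $n$ in place of $\log(1/\epsilon)$, these are the Berry--Esseen rate, the Cram\'er zone and the threshold of Fan, Hall and Yao (2007) for sample means. In this sense, a bootstrap that is Gaussian up to $\epsilon$ certifies as much normality as averaging $\log(1/\epsilon)$ bounded variables would produce.

The closest earlier results are converse theorems for particular statistics. Gin\'e and Zinn (1989, 1990) treat means and empirical processes, and Mammen (1992) treats linear statistics in triangular arrays. Beran (1997) characterizes bootstrap success in locally asymptotically normal parametric models, and Fang and Santos (2019) do so for directionally differentiable functionals. Austern and Syrgkanis (2020) study general statistics under stability conditions. Related diagnostics appear in Andrews and Shapiro (2025) and Junare (2026). None of these papers bounds $d_n$ in terms of $\hat d_n$ for unrestricted estimators. The rate in \eqref{eq:main} also occurs in Sapogov's (1951) stability estimate for Cram\'er's decomposition theorem. There a sum is assumed to be nearly Gaussian, whereas our hypothesis concerns only the increment $\hat\theta_n^*-\hat\theta_n$.

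\paragraph*{structure of the paper.} Section~\ref{s:ex} constructs the example behind all our lower bounds. Section~\ref{s:main} states the main inequality, and Section~\ref{s:test} applies it to diagnostic tests. Section~\ref{s:ext} treats tails, high dimension and other resampling schemes. Section~\ref{s:conc} concludes. Appendix~\ref{a:not} contains notation and quoted facts, and Appendices~\ref{a:main} and~\ref{a:add} contain the proofs.

\section{an example based on a histogram}\label{s:ex}

Let $X_1,\dots,X_n$ be i.i.d.\ uniform on $[0,1]$. Take $J$ disjoint bins of length $\lambda/n$, and let $N_j$ be the number of observations in bin $j$. The histogram $\hat\theta_{nj}:=N_j/\lambda$ is unbiased for the density. Its standard error is $\sigma_n:=\sigma/\lambda$, where $\sigma^2:=\lambda(1-\lambda/n)$. Its skewness and its distance from normality are both of order $\lambda^{-1/2}$.

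The data almost surely contain no ties, whereas nearly all resamples do. We can therefore redefine the estimator on tied samples without changing its sampling distribution. The aim is to make the bootstrap law of $(\hat\theta_{nj}^*-\hat\theta_{nj})/\sigma_n$ as close to $\N(0,1)$ as possible. The obstacle is that a resample omits a positive fraction of the data, so it does not reveal the centre $N_j$.

Put $p:=5/8$ and $q:=3/8$. For $k\ge0$, define the signed mixture of Gaussian densities
\begin{equation}\label{eq:phik}
\varphi_k(y):=\sum_{i=0}^k\binom ki\Big(\frac1p\Big)^{i}\Big(-\frac qp\Big)^{k-i}\frac1\sigma\,\Phi'\Big(\frac{y-i}{\sigma}\Big).
\end{equation}
Its moment generating function is $e^{\sigma^2z^2/2}\{(e^z-q)/p\}^k$. If $K$ is binomial$(N,p)$, then $\E\{(e^z-q)/p\}^K=e^{zN}$. Hence
\begin{equation}\label{eq:unbiased}
\E\varphi_K\ \text{ is exactly the }\N(N,\sigma^2)\text{ density.}
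\end{equation}
This inversion of binomial thinning is the device behind the extrapolation formula of Good and Toulmin (1956). What makes it useful here is that $\varphi_k$ is non-negative except for an exponentially small mass.

On a tied sample, list the distinct values in order of first appearance. Draw an independent binomial$(n,p)$ variable $B$, and keep the first $B$ values (all of them, if there are fewer). Let $K_j$ be the number kept in bin $j$. Return $Y_j/\lambda$, where the $Y_j$ are drawn independently from the densities proportional to $\max(\varphi_{K_j},0)$.

\begin{proposition}\label{p:ex}
There are absolute constants $C,c>0$ such that, if $C\le\lambda\le n/100$ and $J\lambda\le n$, the bootstrap law $\mathscr L^*$ of the vector $((\hat\theta^*_{nj}-\hat\theta_{nj})/\sigma_n)_{j\le J}$ satisfies
\[
\E\,\|\mathscr L^*-\N(0,I_J)\|_{\mathrm{TV}}\le CJe^{-c\lambda}.
\]
\end{proposition}

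Non-normality of order $\lambda^{-1/2}$ thus leaves a trace of order only $e^{-c\lambda}$ in the bootstrap. The next section shows that no estimator can hide more.

\section{what a gaussian bootstrap certifies}\label{s:main}

\subsection{preliminaries}

The data $D_n=(X_1,\dots,X_n)$ are i.i.d.\ with law $P$ on an arbitrary measurable space. An estimator $\hat\theta_n$ is any real measurable function of the data and, possibly, of an independent random seed, which we include in $D_n$. Its bootstrap version $\hat\theta_n^*$ is computed, with a fresh seed, from $n$ draws with replacement from the observations. For a non-random $\sigma_n>0$, set
\[
T_n^*:=\frac{\hat\theta_n^*-\hat\theta_n}{\sigma_n},\qquad \hat G_n(x):=\P(T_n^*\le x\mid D_n),\qquad \hat d_n:=\|\hat G_n-\Phi\|_\infty .
\]
Estimated scales are discussed in Section~\ref{s:other}.

No moments are assumed, so we standardize the estimator by quantiles. Let $\theta_n$ be the median of $\hat\theta_n$. Let $\tau_n$ be its interquartile range divided by that of $\Phi$. Set
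\[
T_n:=\frac{\hat\theta_n-\theta_n}{\tau_n},\qquad d_n:=\|\P(T_n\le\cdot)-\Phi\|_\infty .
\]

\begin{condition}\label{as}
$\tau_n\ge\kappa\sigma_n$ for a given $\kappa>0$.
\end{condition}

Fluctuations that are negligible relative to $\sigma_n$ have a negligible effect on $\hat G_n$, whatever their shape. Assumption~\ref{as} excludes this case. If $\sigma_n$ is a correct asymptotic standard error, then $\tau_n/\sigma_n\to1$.

From now on, $C$ and $c$ denote positive constants that depend only on $\kappa$, and on the test level when there is one. They do not depend on $n$, $P$ or the estimator.

\subsection{the main inequality}

\begin{theorem}\label{t:main}
Under Assumption~\ref{as}, for every $n$ and every $\epsilon\in(0,1/2]$,
\[
d_n\le C\Big\{\frac1{\sqrt{\log(1/\epsilon)}}+\P(\hat d_n>\epsilon)^{c}+n^{-c}\Big\}.
\]
\end{theorem}

In particular, $\hat d_n\to_p0$ implies $d_n\to0$ along any sequence of distributions and estimators that satisfies Assumption~\ref{as}. The tolerance $\epsilon$ enters through a logarithm, but the probability of exceeding it enters through a power. This difference is what yields a power bound in Section~\ref{s:test}.

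\begin{remark}\normalfont
The idea of the proof is easiest to see in a Gaussian shift model, where $X^*=X+Z$ with $Z\sim\N(0,I)$. If $\hat\theta^*$ given $X=x$ is $\N(g(x),1)$, then
\[
\log\E[e^{\pm t\hat\theta^*}\mid X=x]=\pm tg(x)+t^2/2 .
\]
The logarithm of a Gaussian average of a positive function has Hessian at least $-I$; see, e.g., Eldan and Lee (2018). Using both signs gives $\|\nabla^2g\|_\op\le1/t$. Chatterjee's (2009) second-order Poincar\'e inequality then puts $g(X)$ within order $1/t$ of normality. When the bootstrap cdf is known only up to $\epsilon$, truncated exponential moments are reliable up to $t\asymp\sqrt{\log(1/\epsilon)}$.

For Efron's bootstrap we replace derivatives by the effects of deleting observations. The convexity argument is replaced by an identity between the covariance matrices of the omission indicators under two opposite exponential tilts. \hfill$\square$
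\end{remark}

\begin{remark}\normalfont\label{r:rare}
Some term in $\P(\hat d_n>\epsilon)$ is necessary. Take a well-behaved estimator, and add a large constant to it whenever the sample meets a fixed set of probability $\delta/n$. This creates non-normality of order $\delta$. With probability at least $1-\delta$, the bootstrap distribution is unchanged. \hfill$\square$
\end{remark}

\subsection{an example based on a histogram (cont'd)}

Take $J=1$. By the Berry--Esseen theorem, the median and the normalized interquartile range of $N_1$ are
\begin{equation}\label{eq:quant}
\lambda\theta_n=\lambda+O(1),\qquad \lambda\tau_n=\sigma+O(1).
\end{equation}
So Assumption~\ref{as} holds with $\kappa=1/2$ for large $\lambda$. By Chebyshev's inequality, the integer variable $N_1$ has an atom of mass at least $c/\sigma$. Hence $d_n\ge c\lambda^{-1/2}$.

Choosing $\lambda=C\log(1/\epsilon)$ in Proposition~\ref{p:ex} gives the lower bound below. The upper bound follows from Theorem~\ref{t:main} with tolerance $\sqrt\epsilon$ and Markov's inequality.

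\begin{corollary}\label{c:mod}
For $n\ge C$ and $\exp(-n^c)\le\epsilon\le1/4$,
\[
\frac{c}{\sqrt{\log(1/\epsilon)}}\le\sup\big\{d_n:\ \E\hat d_n\le\epsilon,\ \tau_n\ge\sigma_n/2\big\}\le\frac{C}{\sqrt{\log(1/\epsilon)}} .
\]
The same bounds hold if $\hat d_n$ is replaced by the total variation distance.
\end{corollary}

\section{the number of repetitions and the norm}\label{s:test}

Let $\hat G^*_{n,m}$ be the empirical cdf of $m$ conditionally independent draws of $T_n^*$. The Kolmogorov--Smirnov test of CFG at level $\eta\in(0,1)$ rejects when
\[
\mathscr T^*_{n,m}:=\sqrt m\,\|\hat G_{n,m}^*-\Phi\|_\infty
\]
exceeds the $1-\eta$ quantile of the Kolmogorov distribution. Write $\pi_{n,m}$ for its unconditional rejection probability.

More generally, call a \emph{diagnostic} any test, possibly randomized, that is a function of the $m$ draws. Its \emph{level} is its rejection probability when the draws are i.i.d.\ $\N(0,1)$. This class contains the tests based on every norm or seminorm, as well as moment tests and the Shapiro--Wilk test.

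\begin{theorem}\label{t:test}
Let $m\ge2$.
\begin{description}
\item[\normalfont(i)] Under Assumption~\ref{as}, for every $n$,
\[
d_n\le C\big\{(\log m)^{-1/2}+(\pi_{n,m}-\eta)_+^{c}+n^{-c}\big\}.
\]
\item[\normalfont(ii)] For every $n\ge C\log m$, there are a distribution and an estimator, with $\tau_n\ge\sigma_n/2$ and $d_n\ge c(\log m)^{-1/2}$, for which every diagnostic rejects with probability at most its level plus $1/m$.
\end{description}
\end{theorem}

To read the theorem in terms of $m$, fix a small $\delta$ and let $n\ge\delta^{-C}$. If $m\ge\exp(C\delta^{-2})$, the test of CFG has power at least $\eta+\delta^{C}$ against every estimator that satisfies Assumption~\ref{as} and has $d_n\ge\delta$. By Remark~\ref{r:rare}, no diagnostic can guarantee an excess over its level of larger order than $\delta$. If instead $m\le\exp(c\delta^{-2})$, some such estimator keeps the power of every diagnostic within $2\exp(-c\delta^{-2})$ of its level.

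CFG require $m$ to grow at most polynomially in $n$. In that regime, no choice of $m$ or of the norm excludes errors of order $(\log n)^{-1/2}$ in the normal approximation. Any positive power of $n$ already attains this resolution.

\section{extensions}\label{s:ext}

\subsection{tail probabilities}

Simultaneous inference requires small relative errors in the tails. In this subsection and the next, $\epsilon_n\to0$ is a sequence with $\log(1/\epsilon_n)\le(\log n)^2$. This covers all polynomial rates.

\begin{theorem}\label{t:tail}
If $x_n=o((\log 1/\epsilon_n)^{1/6})$, then
\[
\sup_{0\le x\le x_n}\Big|\frac{\P(\pm T_n>x)}{1-\Phi(x)}-1\Big|\to0,
\]
uniformly over all distributions and estimators that satisfy Assumption~\ref{as} and $\E\hat d_n\le\epsilon_n$.
\end{theorem}

The proof of Theorem~\ref{t:dim}(ii) shows that the exponent $1/6$ cannot be increased.

\subsection{several estimators and high dimension}

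Let $J$ estimators be computed from the same data, and index the objects of Section~\ref{s:main} by $j\le J$. For fixed $J$, checking the coordinates one at a time already certifies joint normality. Peccati and Tudor (2005) found an analogous property of multiple Wiener integrals.

\begin{corollary}\label{c:joint}
Let $J$ be fixed. If each estimator satisfies Assumption~\ref{as} and $\hat d_{nj}\to_p0$, then every weak limit point of $(T_{n1},\dots,T_{nJ})$ is jointly Gaussian.
\end{corollary}

Now let $J=J_n$ grow. Consider the Gaussian Bonferroni band, whose critical value is $z_J:=\Phi^{-1}(1-\eta/(2J))$.

\begin{theorem}\label{t:dim}\leavevmode
\begin{description}
\item[\normalfont(i)] Let $(\log J)^3/\log(1/\epsilon_n)\to0$. If each estimator satisfies Assumption~\ref{as} and $\E\hat d_{nj}\le\epsilon_n$, then $\sum_{j}\P(|T_{nj}|>z_J)\to\eta$. In particular,
\[
\liminf_{n\to\infty}\P\big(\max\nolimits_j|T_{nj}|\le z_J\big)\ge1-\eta .
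\]
\item[\normalfont(ii)] Let $(\log J)^3/\log(1/\epsilon_n)\to\infty$ and $J\le\sqrt n$. There are estimators with $\tau_{nj}/\sigma_{nj}\to1$ whose joint bootstrap law satisfies $\E\|\mathscr L^*-\N(0,I_J)\|_{\mathrm{TV}}\le\epsilon_n$ for large $n$, and yet
\[
\P\big(\max\nolimits_j|T_{nj}|\le z_J\big)\to0 .
\]
The same holds when the estimators are standardized by their true means and standard deviations.
\end{description}
\end{theorem}

For polynomial $\epsilon_n$, the threshold is $\log J\asymp(\log n)^{1/3}$. Suppose that $J$ is a small power of $n$ and that $m$ is polynomial in $n$. Then the Gaussian approximation can fail completely while the $m$ bootstrap vectors are asymptotically indistinguishable from independent $\N(0,I_J)$ draws.

\subsection{other statistics and resampling schemes}\label{s:other}

Replacing $\sigma_n$ by an estimate $\hat\sigma_n$ changes $\hat d_n$ by at most $|\log(\hat\sigma_n/\sigma_n)|$. Theorem~\ref{t:main} therefore holds for the studentized discrepancy once $\P(|\log(\hat\sigma_n/\sigma_n)|>\epsilon)^c$ is added inside the braces.

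The proofs of the upper bounds use a single property of $\hat\theta_n^*$. Outside an event of probability $Ce^{-cn}$, it is a randomized function of a simple random sample of at most $3n/4$ observations. The bounds thus also hold for half-sampling, and for subsampling any fixed fraction up to $3/4$. The proofs do not use that $\hat\theta_n$ and $\hat\theta_n^*$ follow the same rule. Hence the centre $\hat\theta_n$ may be any statistic, such as the bootstrap mean.

\section{concluding remarks}\label{s:conc}

For i.i.d.\ data, the normality of the bootstrap distribution is evidence about every non-degenerate estimator, and the worst-case strength of that evidence is logarithmic. This determines the order of the number of repetitions, shows that the choice of norm cannot improve it, and gives the dimension at which the guarantee ends.

The results have limits. They concern the shape of the sampling distribution, and do not certify that $\theta_n$ is the parameter of interest or that $\sigma_n$ is a correct standard error. The constants, including the exponent $c$ in Theorem~\ref{t:main}, have not been optimized. The least favourable estimator is built for the purpose. It shows that any better guarantee must restrict the estimator or use more than the values of the draws. Dependent data and model-based bootstraps are not covered.

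\appendix
\section*{appendix}

\section{notation and definitions}\label{a:not}

Quantiles are left-continuous inverses of cdfs. For a law $\Lambda$, we write $\Lambda\psi:=\int\psi\,d\Lambda$, and $\V_\Lambda\psi$ for the variance. If two laws are at Kolmogorov distance $\epsilon$, their integrals of $\psi$ differ by at most $\epsilon$ times the total variation of $\psi$. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|_\HS$ and $\|\cdot\|_\op$ are the Hilbert--Schmidt and operator norms. To \emph{clip} a variable at $b$ is to project it on $[-b,b]$.

A \emph{configuration} $\chi$ is a finite collection of sample points, counted with multiplicity. A \emph{functional} is a bounded measurable function of a configuration. For $A\subset\chi$, define
\[
\nabla_Ah(\chi):=\sum_{B\subset A}(-1)^{|B|}h(\chi-B).
\]
Thus $\nabla_ah=h(\chi)-h(\chi-a)$. Let $\nabla h$ be the vector $(\nabla_ah)_{a\in\chi}$. Let $\nabla^2h$ be the matrix with entries $\nabla_{ab}h$ for $a\ne b$ and with zero diagonal.

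Let $\Pi$ be a Poisson process with intensity $nP$. Inside $\E$ and $\P$, functionals are evaluated at $\Pi$. We quote the following facts from Last and Penrose (2018, Chapters 4 and 18--20). Let $h=\sum_ih_i$ and $g=\sum_ig_i$ be the orthogonal chaos expansions of two functionals. By the Mecke formula,
\begin{equation}\label{eq:chaos}
\E\sum_{A\subset\Pi,\,|A|=j}\nabla_Ah\,\nabla_Ag=\sum_{i}\binom ij\E[h_ig_i].
\end{equation}
In particular,
\begin{equation}\label{eq:poinc}
\V h\le\E|\nabla h|^2,\qquad \sum\nolimits_ii^2\,\E h_i^2=\E|\nabla h|^2+\E\|\nabla^2h\|_\HS^2 .
\end{equation}
Let $\chi_s$ be obtained by keeping each point of $\chi$ independently with probability $e^{-s}$ and adding an independent Poisson process with intensity $(1-e^{-s})nP$. This operation preserves the law of $\Pi$. The operator $P_sh(\chi):=\E h(\chi_s)$ multiplies $h_i$ by $e^{-is}$. With $\tilde h:=\int_0^\infty(P_sh-\E h)\,ds$, it follows from \eqref{eq:chaos} that
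\begin{equation}\label{eq:cov}
\mathrm{Cov}(h,g)=\E\langle\nabla\tilde h,\nabla g\rangle .
\end{equation}

We also use hypercontractivity (O'Donnell, 2014, Theorem 10.21). If $Q$ is a polynomial of degree at most three in independent Bernoulli$(1/5)$ variables, then $\|Q\|_r\le Cr^{3/2}\|Q\|_2$ for $r\ge2$.

\section{proofs of the main results}\label{a:main}

Rescale so that $\sigma_n=1$. Fix $t\ge2$ with $\epsilon\le e^{-5t^2}$, and put $\beta:=\P(\hat d_n>\epsilon)$. We use three terms throughout.
\begin{itemize}
\item A quantity is \emph{small} if its absolute value is at most $t^C(\beta+e^{-t}+n^{-1})^c$.
\item An event is \emph{exceptional} if its probability is small.
\item A non-negative functional is \emph{controlled} if it is at most $t^C$ at every configuration, and at most $C$ at $\Pi$ outside an exceptional event.
\end{itemize}
Sums and positive powers of small quantities are small, as are their products with $t^C$. Our aim is to prove that
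\begin{equation}\label{eq:aim}
d_n\le C/t+t^C(\beta+e^{-t}+n^{-1})^c .
\end{equation}
After adjusting the constants, this is trivial if $t$ is bounded, or if one of the finitely many small bounds below exceeds $1/t$. We assume that neither happens. In particular, $n\ge t^{10}$.

For a functional $h$, define
\[
[h]:=|\nabla h|+\|\nabla^2h\|_\HS+t\,|\nabla h|_\infty+t\,\|\nabla^2h\|_\op .
\]
The following proposition is the main step.

\begin{proposition}\label{p:key}
There are a constant $\mu$, a functional $f$ with $|f|\le3t$, and a coupling of $\Pi$ with $D_n$ such that $[f]$ is controlled and, outside an exceptional event, $\hat\theta_n-\mu-f(\Pi)$ is small.
\end{proposition}

\pf{Proof}
\step{Step 1: the bootstrap law is a U-statistic}
A resample is determined by two objects: the partition of the $n$ draws according to the index drawn, and the list of distinct indices. Given the partition, the list is an ordered simple random sample. Let $k:=\lfloor3n/4\rfloor$. By the bounded differences inequality, the partition has more than $k$ blocks with probability at most $Ce^{-cn}\le e^{-5t^2}$.

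Condition the partition to have at most $k$ blocks. Let $F(x_1,\dots,x_k)$ be the law of $\hat\theta_n^*$ when the distinct observations are sampled from $x_1,\dots,x_k$. Extend the data to an infinite i.i.d.\ sequence, and set
\[
\Lambda_l:=\binom lk^{-1}\sum_{S\subset\{1,\dots,l\},\,|S|=k}F(X_S),\qquad l\ge k .
\]
Then $\Lambda_n$ is the conditioned bootstrap law of $\hat\theta_n^*$. On the event $\mathcal E:=\{\hat d_n\le\epsilon\}$, it is within Kolmogorov distance $2e^{-5t^2}$ of $\N(\hat\theta_n,1)$.

Let $Y$ be drawn from $\Lambda_n$, and let $\mu$ be the median of its unconditional law. After a translation, we may take $\mu=0$.

\step{Step 2: localization}
For bounded $\psi$, Hoeffding's (1948) variance bound for U-statistics gives $\V(\Lambda_n\psi)\le(k/n)\V\psi(Y)$. By the law of total variance,
\[
\V\psi(Y)\le4\,\E\V_{\Lambda_n}\psi .
\]
For $x\ge0$, let $\psi$ equal $0$ up to $x$, equal $1$ from $x+4$ on, and be linear in between. The left side is at least $\P(Y\le x)\P(Y>x+4)\ge\frac12\P(Y>x+4)$. On $\mathcal E$, the Gaussian Poincar\'e inequality gives $\V_{\Lambda_n}\psi\le\frac1{16}\Lambda_n(x,\infty)+Ce^{-5t^2}$. Therefore
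\[
\P(Y>x+4)\le\tfrac12\P(Y>x)+C(\beta+e^{-5t^2}).
\]
Iterating, and treating the left tail in the same way, gives $\P(|Y|>t)\le C(2^{-t/4}+\beta)$. On $\mathcal E\cap\{|\hat\theta_n|>t\}$ we have $\Lambda_n\{|y|>t\}\ge1/3$. Hence $\{|\hat\theta_n|>t\}$ is exceptional.

\step{Step 3: two exponential moments}
Let $\psi_0(y)$ be $y$ clipped at $3t$, and put $\psi_\pm:=\exp(\pm t\psi_0-t^2/2)$. With $L:=4t^2$, both $\psi_\pm$ take values in $[e^{-L},e^L]$.

Let $|\vartheta|\le t$. Tilting $\N(\vartheta,1)$ by $e^{\pm ty}$ gives $\N(\vartheta\pm t,1)$, which has mass at most $2e^{-t^2/2}$ outside $[-3t,3t]$. It follows that the $\N(\vartheta,1)$-mean of $\psi_\pm$ is $e^{\pm t\vartheta}\{1+O(e^{-t^2/2})\}$. The total variation of $\psi_\pm$ is at most $e^{5t^2/2}$, and $e^{\pm t\vartheta}\ge e^{-t^2}$. Hence, on $\mathcal E\cap\{|\hat\theta_n|\le t\}$,
\begin{equation}\label{eq:mom}
\log\Lambda_n\psi_\pm=\pm t\hat\theta_n+O(e^{-t}),\qquad \Lambda_n\psi_0=\hat\theta_n+O(e^{-t}),\qquad \V_{\Lambda_n}\psi_0\le1+O(e^{-t}).
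\end{equation}

\step{Step 4: a Poisson sample size}
Let $\psi$ take values in $[e^{-L},e^L]$, and write $u_l:=\Lambda_l\psi$. We claim that, for $0.9n\le l\le l'$,
\begin{equation}\label{eq:ratio}
\E(u_l/u_{l'}-1)^2\le(1+CL/n)^{l'-l}-1 .
\end{equation}
Fix $j>l$ and $X_1,\dots,X_j$. Let $S$ be a uniform $k$-subset of $\{1,\dots,j\}$. Put
\[
\rho:=F(X_S)\psi/u_j,\qquad \zeta_a:=\frac{\I_{\{a\notin S\}}}{1-k/j}-1,\qquad v_a:=\E_S[\rho\zeta_a].
\]
Here $\rho$ is a probability density bounded by $e^{2L}$, and $1-k/j\ge1/6$. Deleting $X_a$ multiplies $u_j$ by $1+v_a$.

The $\zeta_a$ are bounded, centred and negatively associated (Joag-Dev and Proschan, 1983). Separating the positive and negative coordinates of $w$ by Cauchy--Schwarz, and applying Hoeffding's lemma, gives $\E_Se^{\langle w,\zeta\rangle}\le e^{C|w|^2}$. By Jensen's inequality under the density $\rho$, $\langle w,v\rangle\le2L+C|w|^2$. Taking $w=v/(2C)$ yields $|v|^2\le8CL$.

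Condition on the unordered set $\{X_1,\dots,X_j\}$ and on all later observations. The ratio $u_{j-1}/u_j$ then has mean one and variance $|v|^2/j\le CL/n$. Multiplying these ratios and conditioning successively for $j=l+1,\dots,l'$ proves \eqref{eq:ratio}.

Let $\nu$ be an independent Poisson$(n)$ variable, and set $\Pi:=\{X_1,\dots,X_\nu\}$. The event $\{|\nu-n|>n^{2/3}\}$ is exceptional. On its complement, the bound in \eqref{eq:ratio} for the sizes $n$ and $\nu$ is at most $CLn^{-1/3}$. Apply this to $\psi_\pm$, $\psi_0+4t$ and $\psi_0^2+1$. It shows that, outside an exceptional event, \eqref{eq:mom} holds for $\Lambda_\nu$ with small errors.

For a configuration $\chi$, let $F(\chi)$ be the average of $F$ over its $k$-subsets, or the point mass at zero if $|\chi|<k$. Let $\chi^*$ be obtained by omitting each point independently with probability $1/5$. Set $\Lambda(\chi):=\E F(\chi^*)$. A uniform $k$-subset of $\chi^*$ is a uniform $k$-subset of $\chi$. So $\|\Lambda(\Pi)-\Lambda_\nu\|_{\mathrm{TV}}\le Ce^{-cn}$ when $\nu\ge n-n^{2/3}$, and $e^{2L-cn}$ is small. Define the functionals
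\[
f:=\Lambda\psi_0,\qquad V:=\V_\Lambda\psi_0,\qquad \ell_\pm:=\log\Lambda\psi_\pm,\qquad e_\pm:=\ell_\pm\mp tf .
\]
Outside an exceptional event, $f-\hat\theta_n$ and $e_\pm$ are small and $V\le2$. Since $|e_\pm|\le7t^2$ everywhere,
\begin{equation}\label{eq:esmall}
\E e_\pm^2\ \text{ is small.}
\end{equation}

\step{Step 5: bounds on differences}
Fix $\chi$. The variables $\xi_a:=1-5\,\I_{\{a\notin\chi^*\}}$ are independent and centred, with variance $4$. For $u:=\Lambda\psi$,
\begin{equation}\label{eq:fourier}
u(\chi-B)=\E\Big[F(\chi^*)\psi\prod_{a\in B}(1-\xi_a)\Big],\qquad \nabla_Au(\chi)=\E\Big[F(\chi^*)\psi\prod_{a\in A}\xi_a\Big].
\end{equation}
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
|\nabla f|^2+\|\nabla^2f\|_\HS^2\le CV\le Ct^2 .
\end{equation}
In particular, $[f]\le Ct^2$ everywhere.

Next let $\psi$ take values in $[e^{-L},e^L]$. We claim that
\begin{equation}\label{eq:logdiff}
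S_j:=\sup_\chi\sum_{A\subset\chi,\,|A|=j}(\nabla_A\log u)^2\le CL^C,\qquad j=0,1,2,3 .
\end{equation}
Put $r_A:=\nabla_Au/u$, $\rho:=F(\chi^*)\psi/u$ and $Q:=\sum_{1\le|A|\le3}r_A\prod_{a\in A}\xi_a$. The density $\rho$ is bounded by $e^{2L}$. By Jensen's inequality and hypercontractivity,
\[
\sum r_A^2=\E[\rho Q]\le\big(\E[\rho|Q|^L]\big)^{1/L}\le e^2\|Q\|_L\le CL^{3/2}\Big(\sum r_A^2\Big)^{1/2}.
\]
Thus $\sum_{1\le|A|\le3}r_A^2\le CL^3$.

We prove \eqref{eq:logdiff} by induction, starting from $S_0\le L^2$. Call a non-empty set $B$ with $|B|\le3$ heavy if $|r_B|>1/14$. There are at most $CL^3$ heavy sets. For $A\supset B$,
\[
\nabla_A\log u(\chi)=\sum_{B'\subset B}(-1)^{|B'|}\nabla_{A\setminus B}\log u(\chi-B').
\]
So the sets $A$ of size $j$ that contain a given heavy $B$ contribute at most $64S_{j-|B|}$.

Suppose now that $A$ contains no heavy set. The polynomial
\[
H(y):=\sum_{B\subset A}(-1)^{|B|}r_B\prod_{a\in B}y_a
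\]
is at least $1/2$ on $[0,1]^A$. Its values at the vertices are the ratios $u(\chi-B)/u(\chi)$. Hence $\nabla_A\log u$ is, up to sign, the integral over this cube of the mixed partial derivative of $\log H$. By the chain rule,
\[
|\nabla_A\log u|\le C\sum|r_{B_1}\cdots r_{B_i}|,
\]
where the sum is over lists of at most three non-empty sets with union $A$. Each list determines $A$. These sets $A$ therefore contribute at most $C(1+\sum r_B^2)^3\le CL^9$, which proves \eqref{eq:logdiff}.

Bessel's inequality also bounds the sum of the squared third differences of $f$ by $Ct^2$. Combining this with \eqref{eq:chaos} and \eqref{eq:logdiff}, the chaos components of $h=e_\pm$ satisfy $\sum_ii^3\,\E h_i^2\le t^C$. By \eqref{eq:poinc} and H\"older's inequality,
\[
\E|\nabla h|^2+\E\|\nabla^2h\|_\HS^2\le(\E h^2)^{1/3}\Big(\sum\nolimits_ii^3\,\E h_i^2\Big)^{2/3}.
\]
This is small by \eqref{eq:esmall}. Thus, outside an exceptional event,
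\begin{equation}\label{eq:good}
|\nabla e_\pm|\le1,\qquad \|\nabla^2e_\pm\|_\HS\le1,\qquad V\le2 .
\end{equation}

\step{Step 6: positivity}
Fix a configuration at which \eqref{eq:good} holds. In view of \eqref{eq:bessel}, it remains to bound $t|\nabla f|_\infty$ and $t\|\nabla^2f\|_\op$ by constants. Write $u_\pm:=\Lambda\psi_\pm$.

By \eqref{eq:fourier}, $u_\pm(\chi-a)\le5u_\pm(\chi)$. That is,
\[
\pm t\nabla_af+\nabla_ae_\pm=\nabla_a\ell_\pm\ge-\log5 .
\]
Using both signs gives $t|\nabla f|_\infty\le C$, and hence $|\nabla\ell_\pm|_\infty\le C$.

Tilt the law of $\chi^*$ by the density $F(\chi^*)\psi_\pm/u_\pm(\chi)$. Under this law, the variables
\[
(1-\xi_a)\,u_\pm(\chi)/u_\pm(\chi-a),\qquad a\in\chi,
\]
have mean one. By \eqref{eq:fourier}, their covariance matrix $R^\pm$ has entries
\[
R^\pm_{aa}=5e^{\nabla_a\ell_\pm}-1\le C,\qquad R^\pm_{ab}=e^{\nabla_{ab}\ell_\pm}-1\quad(a\ne b).
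\]
Let $\circ$ denote the entrywise product, and consider
\[
R:=R^++R^-+R^+\circ R^- .
\]
The diagonal of $R$ is bounded. Since $\ell_++\ell_-=e_++e_-$, its off-diagonal entries are
\[
(1+R^+_{ab})(1+R^-_{ab})-1=e^{\nabla_{ab}(e_++e_-)}-1 .
\]
By \eqref{eq:good}, the sum of their squares is bounded. Hence $\|R\|_\op\le C$. All three summands of $R$ are positive semidefinite, the last by Schur's product theorem. Therefore $\|R^+\|_\op\le C$ and $\|R^-\|_\op\le C$.

In particular, $\nabla_{ab}\ell_\pm\le C$. As $|\nabla_{ab}(\ell_++\ell_-)|\le2$, it follows that $|\nabla_{ab}\ell_+|\le C$. So, for $a\ne b$,
\[
|\nabla_{ab}\ell_+-R^+_{ab}|\le C(R_{ab}^+)^2 .
\]
Moreover, $\sum_b(R^+_{ab})^2\le\|R^+\|_\op^2\le C$. The symmetric matrix $\nabla^2\ell_+-R^+$ thus has bounded absolute row sums, and hence bounded operator norm. We conclude that
\[
t\|\nabla^2f\|_\op\le\|\nabla^2\ell_+\|_\op+\|\nabla^2e_+\|_\HS\le C .
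\]
\done

The next two lemmas give an operator-norm version of the second-order Poincar\'e inequality of Last, Peccati and Schulte (2016). The indicator term in Lemma~\ref{l:stein} is handled by an integration by parts, as in Eichelsbacher and Th\"ale (2014).

\begin{lemma}\label{l:res}
If $|\nabla h|$ is controlled, so is $|\nabla\tilde h|$. If $[h]$ is controlled, so is $[\tilde h]$.
\end{lemma}

\pf{Proof}
We have $\nabla_AP_sh(\chi)=\E[\I_{\{A\text{ is kept}\}}\nabla_Ah(\chi_s)]$. Let $v$ be a unit vector indexed by $\chi$, and let $v_s$ be its restriction to the kept points. Then $|v_s|\le1$ and $\E|v_s|^2=e^{-s}$. Hence
\[
|v'(\nabla^2P_sh)v|\le\E\big[|v_s|^2\,\|\nabla^2h(\chi_s)\|_\op\big]\le e^{-s/2}\big(P_s\|\nabla^2h\|_\op^2\big)^{1/2}.
\]
The same inequality holds for $|\nabla h|$, $|\nabla h|_\infty$ and $\|\nabla^2h\|_\HS$. To see this, test respectively against unit vectors, coordinate vectors and matrices of unit Hilbert--Schmidt norm.

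Suppose that one of these four norms of $h$, multiplied by its weight in $[h]$, is at most $C+t^C\I_{\mathcal B}$ with $\mathcal B$ exceptional. The corresponding quantity for $\tilde h$ is then at most
\[
2C+t^C\int_0^\infty e^{-s/2}(P_s\I_{\mathcal B})^{1/2}ds .
\]
The last term is at most $2t^C$, and its mean is at most $2t^C\P(\mathcal B)^{1/2}$. Markov's inequality completes the proof. \done

\begin{lemma}\label{l:stein}
Let $W$ be a functional with mean zero, variance one, $|W|\le t^C$ and $[W]$ controlled. Put $\Gamma:=\langle\nabla W,\nabla\tilde W\rangle$. Then $\E\Gamma=1$, the functional $t|\nabla\Gamma|$ is controlled, and
\[
\|\P(W\le\cdot)-\Phi\|_\infty\le C/t .
\]
\end{lemma}

\pf{Proof}
The first claim is \eqref{eq:cov}. Write $w:=\nabla W$, $\tilde w:=\nabla\tilde W$, $H:=\nabla^2W$ and $\tilde H:=\nabla^2\tilde W$. Deleting $b$ changes $w_a$ to $w_a-H_{ab}$. Hence
\[
\nabla_b\Gamma=w_b\tilde w_b+(H\tilde w)_b+(\tilde Hw)_b-\sum\nolimits_aH_{ab}\tilde H_{ab}.
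\]
Each column of $H$ has length at most $\|H\|_\op$, so
\[
|\nabla\Gamma|\le|w|_\infty|\tilde w|+\|H\|_\op|\tilde w|+\|\tilde H\|_\op|w|+\|H\|_\op\|\tilde H\|_\HS\le4[W][\tilde W]/t .
\]
By Lemma~\ref{l:res}, $t|\nabla\Gamma|$ is controlled. By \eqref{eq:poinc}, $\E|\Gamma-1|\le C/t$.

Let $g$ solve Stein's equation $g'(y)-yg(y)=\I_{\{y\le x\}}-\Phi(x)$, with $|g|\le1$ and $|g'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). Put $\iota:=\I_{\{W>x\}}$. We have $\nabla_ag(W)=w_a\int_0^1g'(W-sw_a)\,ds$, and Stein's equation gives
\[
|g'(W-sw_a)-g'(W)|\le(1+|W|)|w_a|+|\nabla_a\iota| .
\]
Applying \eqref{eq:cov} to $\E[Wg(W)]$, we find
\[
|\P(W\le x)-\Phi(x)|\le\E|\Gamma-1|+\E\big[(1+|W|)\,|\tilde w|_\infty|w|^2\big]+\E\sum\nolimits_a|\tilde w_a|\,|w_a|\,|\nabla_a\iota| .
\]
The integrands in the last two terms are at most $t^C$, so exceptional events make a small contribution. The second term is therefore at most $C/t$.

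In the third term, $|w_a||\nabla_a\iota|=w_a\nabla_a\iota$, and $|\tilde w_a|\le C/t$ outside an exceptional event. By \eqref{eq:chaos} and \eqref{eq:poinc},
\[
\E\sum\nolimits_aw_a\nabla_a\iota=\sum\nolimits_ii\,\E[W_i\iota_i]\le\Big(\sum\nolimits_ii^2\,\E W_i^2\Big)^{1/2}\le C .
\]
So the third term is also at most $C/t$. \done

\pf{Proof of Theorem~\ref{t:main}}
Take $f$ and $\mu$ from Proposition~\ref{p:key}, and let $\omega^2:=\V f$. By Chebyshev's inequality, $\hat\theta_n$ lies within $3\omega+1/t$ of $\mu+\E f$ with probability greater than $3/4$. Both quartiles lie in this interval, so Assumption~\ref{as} implies $\omega\ge c$.

Lemma~\ref{l:stein} thus applies to $W:=(f-\E f)/\omega$. It shows that the law of $\hat\theta_n$ is within Kolmogorov distance $C/t$ of $\N(\mu+\E f,\omega^2)$. Comparing quartiles, $(\theta_n-\mu-\E f)/\omega$ and $\tau_n/\omega-1$ are $O(1/t)$. Hence $d_n\le C/t$ and, outside an exceptional event,
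\begin{equation}\label{eq:TW}
|T_n-W|\le C(1+|W|)/t .
\end{equation}
This proves \eqref{eq:aim}. With $C$ and $c$ as in \eqref{eq:aim}, choose
\[
t:=\min\big\{(\tfrac15\log\tfrac1\epsilon)^{1/2},\ (\beta+n^{-1})^{-c/(C+1)}\big\}.
\]
If $t<2$, the theorem is trivial. Otherwise the right side of \eqref{eq:aim} is at most a constant times $1/t$, which is the asserted bound. \done

\pf{Proof of Theorem~\ref{t:test}}
(i) We may assume that $m$ is large. Let $\epsilon:=m^{-1/3}$, let $k_\eta$ be the critical value, and condition on $D_n$. If $\hat d_n>\epsilon$, the Dvoretzky--Kiefer--Wolfowitz inequality bounds the acceptance probability by $C/m$.

Suppose that $\hat d_n\le\epsilon$. The process $\sqrt m(\hat G^*_{n,m}-\hat G_n)$ is a uniform empirical process composed with $\hat G_n$. By Koml\'os, Major and Tusn\'ady (1975), the uniform process can be coupled with a Brownian bridge $\mathbb B$ to within $Cm^{-1/2}\log m$, except with probability $C/m$. By the modulus of continuity of $\mathbb B$, we also have $\|\mathbb B(\hat G_n)-\mathbb B(\Phi)\|_\infty\le C(\epsilon\log m)^{1/2}$, except with probability $C/m$. The acceptance probability is therefore at most
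\[
\P\big(\|\mathbb B(\Phi)+\sqrt m(\hat G_n-\Phi)\|_\infty\le k_\eta+m^{-1/7}\ \big|\ D_n\big)+C/m .
\]
By Anderson's (1955) inequality, removing the shift can only increase this probability. The Kolmogorov distribution has a bounded density, so the expression is at most $1-\eta+Cm^{-1/7}$.

Taking expectations gives $1-\pi_{n,m}\le(1-\beta)(1-\eta)+Cm^{-1/7}$. Hence $\beta\le C\{(\pi_{n,m}-\eta)_++m^{-1/7}\}$, and Theorem~\ref{t:main} applies.

(ii) Use the histogram with $J=1$ and $\lambda=C\log m$. By Proposition~\ref{p:ex}, the joint law of the $m$ draws is within total variation distance $Cme^{-c\lambda}\le1/m$ of $\N(0,I_m)$. The bounds on $\tau_n$ and $d_n$ were derived from \eqref{eq:quant} and the atom bound that follows it. \done

\section{additional proofs and results}\label{a:add}

\pf{Proof of Proposition~\ref{p:ex}}
We first show that, for $0\le k\le1.03\sigma^2$,
\begin{equation}\label{eq:neg}
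\int\max(-\varphi_k,0)\le Ce^{-c\sigma^2}.
\end{equation}
Let $M$ be the moment generating function of $\varphi_k$. Near zero, $M=\exp(\sigma^2\Psi)$, where
\[
\Psi(z):=\frac{z^2}2+\frac k{\sigma^2}\log\frac{e^z-q}{p},\qquad \Psi''(x)=1-\frac k{\sigma^2}\,\frac{qe^x}{(e^x-q)^2}.
\]
Since $q/p^2=24/25$ and $1.03\cdot24/25<1$, there is an absolute $x_0>0$ such that $\Psi''\ge c$ on $[-x_0,x_0]$. For such $x$ and all real $s$,
\[
|e^{x+is}-q|^2=(e^x-q)^2+2qe^x(1-\cos s)\le(e^x-q)^2+qe^xs^2 .
\]
It follows that
\begin{equation}\label{eq:dom}
|M(x+is/\sigma)|\le M(x)\,e^{-\Psi''(x)s^2/2}.
\end{equation}
Fourier inversion gives, for every $y$,
\[
\varphi_k(y)=\frac{M(x)e^{-xy}}{2\pi\sigma}\int_{\mathbb R}\frac{M(x+is/\sigma)}{M(x)}\,e^{-isy/\sigma}\,ds .
\]

Take $y=\sigma^2\Psi'(x)$. On bounded $s$-intervals, Taylor's formula shows that the integrand is $e^{-\Psi''(x)s^2/2}+O(1/\sigma)$, uniformly in $k$ and $x$. By \eqref{eq:dom}, the integral is positive once $\sigma$ exceeds an absolute constant. Thus $\varphi_k>0$ on $[y_-,y_+]$, where $y_\pm:=\sigma^2\Psi'(\pm x_0)$.

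For $y>y_+$, the inversion formula with $x=x_0$ gives $|\varphi_k(y)|\le CM(x_0)e^{-x_0y}$. The integral of this bound over $(y_+,\infty)$ is at most
\[
C\exp\big(\sigma^2\{\Psi(x_0)-x_0\Psi'(x_0)\}\big)\le Ce^{-c\sigma^2},
\]
because $\Psi(0)=0$ and $\Psi''\ge c$. The region $y<y_-$ is treated in the same way, which proves \eqref{eq:neg}. As $\int\varphi_k=1$, the normalized positive part of $\varphi_k$ is within $Ce^{-c\sigma^2}$ of $\varphi_k$ in $L^1$.

Now consider a resample. Its expected number of distinct values is at least $(1-e^{-1})n$, and $1-e^{-1}>5/8$. Except with probability $Ce^{-cn}$, it therefore contains a tie and at least $B$ distinct values. If the draws are continued indefinitely, the order of first appearance is a uniform permutation of the data, independent of $B$. The first $B$ entries of this permutation include each observation independently with probability $p$. So, given the data and up to total variation $Ce^{-cn}$, the $K_j$ are independent binomial$(N_j,p)$ variables.

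By Chernoff's bound, $\max_jN_j\le1.01\lambda\le1.03\sigma^2$ except with probability $Je^{-c\lambda}$. On that event, \eqref{eq:neg} applies to every possible value of every $K_j$. By \eqref{eq:unbiased}, the conditional law of $(Y_j)$ is then within $CJe^{-c\lambda}$ of $\bigotimes_j\N(N_j,\sigma^2)$. \done

\pf{Proof of Theorem~\ref{t:tail}}
Apply Appendix~\ref{a:main} with $\epsilon:=\sqrt{\epsilon_n}$ and $t:=(\frac1{10}\log1/\epsilon_n)^{1/2}$. Then $\beta\le e^{-5t^2}$ and $n^{-1}\le e^{-t}$, so every small quantity is $O(e^{-ct})$. Take $W$ from the proof of Theorem~\ref{t:main}, and put $Z:=t(\Gamma-1)$. By Lemma~\ref{l:stein} and its proof, $|\nabla Z|$ is controlled and $\E|Z|\le C$. Let $\bar W$ be $W$ clipped at $t^{2/5}$, and let $\bar Z$ be $Z$ clipped at $t^{4/5}$. Clipping does not increase the absolute value of any first difference.

\step{Step 1: joint exponential moments}
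For $|x|\le t^{2/5}$ and $|\gamma|\le1$, put $U:=x\bar W+\gamma\bar Z$, so that $|U|\le2t^{4/5}$. Outside an exceptional event, $|\nabla U|_\infty\le C$, and hence $|\nabla e^U|\le C(1+|x|)e^U$. For $h\in\{\bar W,\bar Z\}$, \eqref{eq:cov} and Lemma~\ref{l:res} give
\[
|\mathrm{Cov}(h,e^U)|\le C(1+|x|)\E e^U+t^Ce^{2t^{4/5}-ct}\le C(1+|x|)\E e^U .
\]
Since $|\E h|\le C$, both partial derivatives of $(x,\gamma)\mapsto\log\E e^U$ are bounded by $C(1+|x|)$. Chernoff's bound then yields
\begin{equation}\label{eq:clip}
\P(|W|>t^{2/5}/2)+\P(|Z|\ge t^{4/5})\le Ce^{-ct^{4/5}} .
\end{equation}
Let $\E_x$ denote expectation under the tilt proportional to $e^{x\bar W}$. The bound on the $\gamma$-derivative and Jensen's inequality give
\begin{equation}\label{eq:tilt}
\E_x|\bar Z|\le\log\big(\E_xe^{\bar Z}+\E_xe^{-\bar Z}\big)\le C(1+|x|).
\end{equation}

\step{Step 2: a differential equation}
Let $M(z):=\E e^{z\bar W}$ for $z=x+iy$, with $0\le x\le t^{1/3}$ and $|y|\le t^{1/2}$. In this range $|x\bar W|\le t^{11/15}$. The exceptional events and those in \eqref{eq:clip} therefore contribute $o(M(x)/t)$ to each expectation below. Off these events, $\bar W=W$, $\bar Z=Z$, and
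\[
\nabla_ae^{z\bar W}=e^{z\bar W}\big\{z\nabla_aW+O(|z|^2(\nabla_aW)^2)\big\}.
\]
Applying \eqref{eq:cov} to $\E[We^{z\bar W}]$, and then using \eqref{eq:tilt}, we obtain
\begin{align*}
M'(z)&=z\,\E\big[(1+\bar Z/t)e^{z\bar W}\big]+O\big((1+|z|)^2M(x)/t\big)\\
&=zM(z)+O\big((1+|z|)^2M(x)/t\big).
\end{align*}
For real $z$, this gives $\log M(x)=x^2/2+O((1+x)^3/t)$.

Let $\zeta(y):=e^{-ixy}M(x+iy)/M(x)$ be the characteristic function of $\bar W-x$ under the tilt. It satisfies $\zeta'(y)=-y\zeta(y)+O((1+x+|y|)^2/t)$. Solving this equation,
\[
|\zeta(y)-e^{-y^2/2}|\le C\min(|y|,|y|^{-1})\,(1+x+|y|)^2/t .
\]
By Esseen's smoothing inequality with cutoff $t^{1/2}$, the tilted law of $\bar W-x$ is within Kolmogorov distance $\delta:=C\{(1+x)^2/t+t^{-1/2}\}$ of $\Phi$.

\step{Step 3: removing the tilt}
It follows that
\begin{align*}
\P(W>x)&=M(x)e^{-x^2}\,\E_x\big[e^{-x(\bar W-x)}\I_{\{\bar W>x\}}\big]\\
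&=M(x)e^{-x^2}\big\{e^{x^2/2}(1-\Phi(x))+O(\delta)\big\}.
\end{align*}
We have $e^{x^2/2}(1-\Phi(x))\ge c/(1+x)$. For $x=o(t^{1/3})$, both $(1+x)^3/t$ and $(1+x)\delta$ tend to zero. Hence $\P(W>x)/(1-\Phi(x))\to1$ uniformly in that range.

By \eqref{eq:TW}, passing from $W$ to $T_n$ moves $x$ by $O((1+x)/t)$ and changes probabilities by $O(e^{-ct})$. Neither affects the limit for $x\ge1$, and $x\le1$ is covered by Theorem~\ref{t:main}. The same argument applies to $-W$. Finally, $t^{1/3}\asymp(\log1/\epsilon_n)^{1/6}$. \done

\pf{Proof of Corollary~\ref{c:joint}}
Let $t\to\infty$ slowly enough that Appendix~\ref{a:main} applies to all $J$ estimators with $\epsilon=e^{-5t^2}$. Use the same process $\Pi$ for all of them. By \eqref{eq:TW}, $T_{nj}-W_j\to_p0$. Since $[\,\cdot\,]$ is a seminorm, $[\sum_jb_jW_j]$ is controlled for every fixed vector $b$.

Pass to a subsequence along which the covariance matrix of $(W_j)$ converges to some $\Sigma$. If $b'\Sigma b>0$, Lemma~\ref{l:stein} shows that $\sum_jb_jW_j$ converges in law to $\N(0,b'\Sigma b)$. If $b'\Sigma b=0$, the sum tends to zero. The Cram\'er--Wold device completes the proof. \done

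\pf{Proof of Theorem~\ref{t:dim}}
(i) We have $z_J\le\{2\log(2J/\eta)\}^{1/2}=o((\log1/\epsilon_n)^{1/6})$. By Theorem~\ref{t:tail}, $\P(|T_{nj}|>z_J)=(1+o(1))\eta/J$, uniformly in $j$.

(ii) Use the histogram, with $\lambda$ chosen so that
\[
\log J+\log(1/\epsilon_n)=o(\lambda),\qquad \lambda=o((\log J)^3).
\]
Then $J\lambda\le n$ for large $n$, and Proposition~\ref{p:ex} gives the total variation bound. Write $z:=z_J\sim(2\log J)^{1/2}$. Note that $z/\sigma\to0$ and $z^3/\sigma\to\infty$.

By \eqref{eq:quant}, under either standardization, $\{T_{nj}>z\}=\{N_j\ge l\}$ for an integer $l=\lambda+z\sigma+O(z)$. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of Bernoulli$(l/n)$ from Bernoulli$(\lambda/n)$. For $l\ge\lambda$, the inequality of Zubkov and Serov (2013) states that
\[
\P(N_j\ge l)\ge1-\Phi\big(\sqrt{2n\,\mathrm{KL}}\big).
\]
Taylor's formula gives $2n\,\mathrm{KL}=z^2-(1+o(1))z^3/(3\sigma)$. The function $e^{x^2/2}(1-\Phi(x))$ is decreasing, so
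\[
J\,\P(N_1\ge l)\ge\frac\eta2\exp\Big\{(1+o(1))\frac{z^3}{6\sigma}\Big\}\to\infty .
\]
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Therefore
\[
\P\big(\max\nolimits_jN_j<l\big)\le\{1-\P(N_1\ge l)\}^J\to0 .
\]
\done

\section*{references}
\begin{description}\setlength{\itemsep}{0pt}
\item \textsc{Anderson, T.W.} (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.
\item \textsc{Andrews, I. and J. Shapiro} (2025). Communicating scientific uncertainty via approximate posteriors. NBER Working Paper 32038.
\item \textsc{Austern, M. and V. Syrgkanis} (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.
\item \textsc{Beran, R.} (1997). Diagnosing bootstrap success. \emph{Annals of the Institute of Statistical Mathematics} 49, 1--24.
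\item \textsc{Cavaliere, G., L. Fanelli and I. Georgiev} (2025). Bootstrap diagnostic tests. arXiv:2509.01351.
\item \textsc{Chatterjee, S.} (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.
\item \textsc{Chen, L.H.Y., L. Goldstein and Q.-M. Shao} (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item \textsc{Eichelsbacher, P. and C. Th\"ale} (2014). New Berry--Esseen bounds for non-linear functionals of Poisson random measures. \emph{Electronic Journal of Probability} 19, no.~102.
\item \textsc{Eldan, R. and J.R. Lee} (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal} 167, 969--993.
\item \textsc{Fan, J., P. Hall and Q. Yao} (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{Journal of the American Statistical Association} 102, 1282--1288.
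\item \textsc{Fang, Z. and A. Santos} (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies} 86, 377--412.
\item \textsc{Gin\'e, E. and J. Zinn} (1989). Necessary conditions for the bootstrap of the mean. \emph{Annals of Statistics} 17, 684--691.
\item \textsc{Gin\'e, E. and J. Zinn} (1990). Bootstrapping general empirical measures. \emph{Annals of Probability} 18, 851--869.
\item \textsc{Good, I.J. and G.H. Toulmin} (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
\item \textsc{Hoeffding, W.} (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item \textsc{Joag-Dev, K. and F. Proschan} (1983). Negative association of random variables with applications. \emph{Annals of Statistics} 11, 286--295.
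\item \textsc{Junare, P.S.} (2026). Two Gaussians, too many: a bootstrap-based approach to assess identifiability in non-Gaussian structural vector autoregressions. arXiv:2607.17275.
\item \textsc{Koml\'os, J., P. Major and G. Tusn\'ady} (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 32, 111--131.
\item \textsc{Last, G., G. Peccati and M. Schulte} (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probability Theory and Related Fields} 165, 667--723.
\item \textsc{Last, G. and M. Penrose} (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item \textsc{Mammen, E.} (1992). Bootstrap, wild bootstrap, and asymptotic normality. \emph{Probability Theory and Related Fields} 93, 439--455.
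\item \textsc{O'Donnell, R.} (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item \textsc{Peccati, G. and C.A. Tudor} (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XXXVIII, 247--262.
\item \textsc{Sapogov, N.A.} (1951). The stability problem for a theorem of Cram\'er. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 15, 205--218.
\item \textsc{Zubkov, A.M. and A.A. Serov} (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory of Probability and Its Applications} 57, 539--544.
\end{description}

\end{document}
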